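# How large a neighborhood does instance-optimality need? Sharp local-minimax rates in pure differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-minimax risk of Asi and Duchi measures the difficulty of a dataset by the best private error on a Hamming ball around it. We determine this risk up to universal constants, as a function of the radius, for locally linear statistics whose sensitivity set is an ellipsoid. The risk does not stabilize at the customary radius $d/\varepsilon$, and it can keep growing until the radius is exponential in the dimension $d$. This gives the exact order of the price of adapting to all instances at once. The upper bounds come from an inverse sensitivity mechanism built on Gaussians that are trimmed against the individual records. For linear regression and principal component analysis, we obtain mechanisms that are instance-optimal within constants on every sufficiently curved instance of polynomial size. For regression they can beat every mechanism based on sufficient statistics by a factor of order $\log d$.

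## 1 Introduction

We study the benchmark against which private mechanisms are called instance-optimal. Asi and Duchi [2] propose the minimax risk over all datasets within Hamming distance $r$ of the given one. For $d$-dimensional functions they take $r=\Theta(d/\varepsilon)$, since at smaller radii a constant mechanism can already be optimal. They bound this risk through the modulus of continuity, assuming that the reachable values of the function contain a ball whose radius is comparable to the modulus.

Their argument shows that $d/\varepsilon$ is necessary. We ask whether it is enough. *How does the local-minimax risk depend on the radius, and at which radii can one mechanism attain it at every instance?*

When the reachable values form a ball, nothing happens beyond $d/\varepsilon$. In linear regression and PCA, the two multivariate applications in [2], they form approximately an ellipsoid. Let $\sigma_1\ge\dots\ge\sigma_d$ be its semi-axes when one record changes. We prove that the risk at radius $r$ is, up to universal constants,

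$$
\frac1\varepsilon\bigg[\Big(\sum_{j\le r\varepsilon} j\,\sigma_j^2\Big)^{1/2}+\sum_{j\le 1+\log(r\varepsilon)}\sigma_j\bigg],
$$

where $\sigma_j=0$ for $j>d$. The first term saturates at $r=d/\varepsilon$. The second saturates only near $r=e^d/\varepsilon$.

### 1.1 Preliminaries

A mechanism $M$ on $\mathcal X^n$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\mathbb P(M(z)\in A)\le e^\varepsilon\,\mathbb P(M(z')\in A)$ for all measurable $A$ whenever $d_{\rm ham}(z,z')\le1$. We assume $0<\varepsilon\le1$ throughout. With $B_r(x)$ the Hamming ball of radius $r$ around $x$, the local-minimax risk of $f$ is

$$
\mathcal R(x;r)=\inf_{M\ \varepsilon\text{-DP}}\ \sup_{z\in B_r(x)}\mathbb E\|M(z)-f(z)\|. \tag{1}
$$

We consider statistics that have an influence function near $x$. Let $\mathbb B$ denote the Euclidean unit ball.

**Definition 1.1.** *A map $F:B_\Lambda(x)\to\mathbb R^d$ is $\Lambda$-linear at $x$ if there is $\psi:\mathcal X\to\mathbb R^d$ with $\mathbb B\subseteq\psi(\mathcal X)\subseteq4\mathbb B$ such that, for all $s\le\Lambda$ and $z,z'\in B_s(x)$,*

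$$
\Big\|F(z)-F(z')-\sum_{i=1}^n\big(\psi(z_i)-\psi(z_i')\big)\Big\|\le\frac s\Lambda\,d_{\rm ham}(z,z'). \tag{2}
$$

It suffices to check (2) for neighbors. Indeed, two points of $B_s(x)$ are joined by a shortest path inside $B_s(x)$, obtained by first making the changes that restore entries of $x$.

Our estimands have the form $f=\Sigma F$, where the nonzero $d\times d$ matrix $\Sigma$ has singular values $\sigma_1\ge\dots\ge\sigma_d$. For $r\ge1/\varepsilon$ define

$$
d_r=\min\{d,\lfloor r\varepsilon\rfloor\},\qquad p_r=\min\{d,\lfloor1+\log(r\varepsilon)\rfloor\},\qquad
\Psi_r=\Big(\sum_{j\le d_r}j\sigma_j^2\Big)^{1/2}+\sum_{j\le p_r}\sigma_j .
$$

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\ell_d=1+\log d$, and $\mathsf N(b;S)$ is the centered Gaussian density with covariance $S$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

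### 1.2 Contributions

**A trimmed Gaussian mechanism.** In Section 2 we show that pure privacy is compatible with noise of variance about $j/\varepsilon^2$ in the $j$th direction, except in the first $\log(n\varepsilon)$ directions. The directions may depend on the data.

**The risk as a function of the radius.** Theorems 2 and 3 give $\mathcal R(x;r)\asymp\Psi_r/\varepsilon$, with no restriction on the shape of the ellipsoid. For $r\ge d/\varepsilon$, the worst-case price of attaining this risk at all instances simultaneously is of order $\sqrt{1+\log(p_n/p_r)}$ (Proposition 4.1).

**Applications.** For regression and PCA we find the local-minimax risk in both excess loss and parameter error, and we give adaptive mechanisms. For regression, the bounds of order $d\sum_j\sigma_j^2/\varepsilon^2$ in [2] improve to $\Psi_n^2/\varepsilon^2$, a gain of up to a factor $d$. We also prove that the sufficient statistics of least squares do not suffice to attain this rate.

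### 1.3 Related work

Asi and Duchi [3] characterize a two-point version of (1). Distributional versions are studied by McMillan et al. [14] for one-parameter problems and by Asi et al. [4] up to logarithmic factors.

For linear queries, Hardt and Talwar [12] and Bhaskara et al. [6] approximate the optimal pure-DP error within polylogarithmic factors, and Nikolov et al. [15] do so for datasets of bounded size. These results cover all sensitivity sets. For ellipsoids we remove the logarithmic factors, which is what makes the dependence on the radius visible. Our lower bound uses packing as in [12]. It also uses finite-radius versions of two ideas from [6]: adding bounds over orthogonal subspaces, and averaging a mechanism into additive noise. Lemma 3.1 is a first-moment variant of the van Trees inequality [11].

The distance-discounted supremum of densities in our mechanism is related to the extension theorem of Borgs et al. [7]. Fitzsimons [10] uses such a supremum for query release, and also groups distances into blocks of width $1/\varepsilon$ as we do. Our new ingredient is the record-dependent trimming and its analysis.

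For regression, the closest pure-DP results are those for the gradient mechanism [2, 16]. Adaptive guarantees under approximate privacy appear in [5, 13, 17] for regression and in [9] for PCA.

## 2 Inverse sensitivity with trimmed Gaussians

The inverse sensitivity mechanism gives the value $f(z)$ a weight that decays with the distance from the input to $z$. We replace each value by a Gaussian from which some outputs have been removed.

Fix a nonempty set $\mathcal G\subseteq\mathcal X^n$ of datasets on which we want accuracy, and a parameter $\gamma\in(0,1]$. To each $z\in\mathcal G$ attach

- an invertible affine map $G_z$ of $\mathbb R^d$, with linear part $A_z$;
- a covariance $S_z\succ0$ and an open set $\Theta_z\subseteq\mathbb R^d$;
- a *dictionary* $e_{z,1},\dots,e_{z,N}\in8\mathbb B$, which typically has one vector per record.

Let $\pi_z(\theta)=|\det A_z|\,\mathsf N(G_z(\theta);S_z)$ and

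$$
V_z(k)=\Big\{\sum_i a_ie_{z,i}:\ \|a\|_\infty\le1,\ \|a\|_1\le2k\Big\}.
$$

For an integer $m\ge1$ and $k=m/\gamma$, put

$$
S_{z,m}=S_z+m\gamma^{-2}I,\qquad \|u\|_{z,m}=\sup_{v\in V_z(k)}\langle u,v\rangle+\frac{k\|u\|}{\sqrt{\ell_d}} .
$$

The *trimmed set* $\mathcal T_z$ consists of those $\theta\in\Theta_z$ for which $b=G_z(\theta)$ satisfies

$$
\mathsf N(b;S_z)<e^{C_1m}\,\mathsf N(b;S_{z,m})\quad\text{and}\quad\|S_{z,m}^{-1}b\|_{z,m}<C_1m\qquad(1\le m\le n). \tag{3}
$$

On any input $x\in\mathcal X^n$, the mechanism samples from the density proportional to

$$
Q_x(\theta)=\sup_{z\in\mathcal G}\ e^{-\varepsilon d_{\rm ham}(x,z)/2}\,\pi_z(\theta)\,\mathbf 1\{\theta\in\mathcal T_z\}. \tag{M.1}
$$

To see the purpose of (3), note that a record has a large effect on a Gaussian likelihood when it is aligned with the score $S_z^{-1}b$. Each dataset discards the outputs whose score is aligned with its own records. This costs little, because $N$ records can cover all directions only in about $\log N$ dimensions.

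**Theorem 1.** *There are universal constants $C_0\ge1$ and $C_1$ for which the following holds with $\gamma=\varepsilon/C_0$. Let $1\le p\le d$ be an integer with $p=d$ or $N\gamma\le e^p$. Suppose that for all $z,z'\in\mathcal G$, with $k=d_{\rm ham}(z,z')$:*

1. *the eigenvalues $s_1\le\dots\le s_d$ of $\gamma^2S_z$ satisfy $s_j\ge j$ and $\sum_{j\le p}1/s_j\le3$;*
2. *$\int_{\Theta_z}\pi_z\ge1/10$;*
3. *$\|S_z-S_{z'}\|\le k/(\gamma\ell_d)$ and $|\det A_{z'}|\le e^{4\gamma k}|\det A_z|$;*
4. *$G_z(\theta)-G_{z'}(\theta)\in V_z(k)+V_{z'}(k)+(k/\sqrt{\ell_d})\,\mathbb B$ for all $\theta\in\Theta_{z'}$.*

*Then the mechanism $M$ defined by (M.1) is $\varepsilon$-DP on all of $\mathcal X^n$ and takes values in $\bigcup_z\Theta_z$. For every $z\in\mathcal G$,*

$$
\mathbb E\big[G_z(M(z))\,G_z(M(z))^T\big]\preceq CS_z .
$$

### 2.1 Utility guarantees for locally linear functions

Given weights $\sigma_j$ and an integer $p$, we use the variances

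$$
t_j=j+\tau_j,\qquad \tau_j=\min\{p,\,T/\sigma_j\},\qquad T=\sum_{j\le p}\sigma_j . \tag{4}
$$

They are increasing and satisfy $j\le t_j\le2d$. Moreover $\sum_{j\le p}1/t_j\le\sum_{j\le p}(1/p+\sigma_j/T)=2$.

**Theorem 2.** *Let $F$ be $\Lambda$-linear at $x$ and let $f=\Sigma F$. Let $r$ be an integer with $1/\varepsilon\le r\le\min\{n,\Lambda/(48\sqrt{\ell_d})\}$. Then some $\varepsilon$-DP mechanism satisfies*

$$
\mathbb E\|M(z)-f(z)\|^2\le C\Psi_r^2/\varepsilon^2\qquad\text{for all }z\in B_r(x).
$$

## 3 Instance-specific lower bounds

Both terms of $\Psi_r$ are necessary, at every instance and for every mechanism.

**Theorem 3.** *Under the assumptions of Theorem 2, $\mathcal R(x;r)\ge c\Psi_r/\varepsilon$. Consequently $\mathcal R(x;r)\asymp\Psi_r/\varepsilon$, and the local-minimax mean squared error is of order $\Psi_r^2/\varepsilon^2$.*

The first term comes from independent packings in dyadic blocks of coordinates. The second comes from the following lemma, which concerns mechanisms that see only a sum.

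**Lemma 3.1.** *Let $(P_b)_{b\in\mathbb R^p}$ be distributions on $\mathbb R^p$ with $P_b\le e^\beta P_{b'}$ whenever $\|b-b'\|\le1$. Let $\Sigma\succeq0$, and let $\chi$ be measurable with $\mathbb E_{t\sim P_b}\|\Sigma(t-b)\|\le\chi(b)$ for all $b$. If $b$ has density proportional to $e^{-2\beta\|b\|}$, then*

$$
\mathbb E\,\chi(b)\ge\frac{e^{-2\beta}}{3\beta}\operatorname{tr}\Sigma .
$$

A ball of radius $e^{Cp}/\varepsilon$ has room for many copies of every vector in a $p$-dimensional net. Averaging over their multiplicities turns any mechanism into one that sees only a sum in those $p$ dimensions. Theorem 2 shows that in general this reduction cannot be carried out in a much smaller ball.

## 4 Applications

### 4.1 Mean estimation and the choice of radius

Let $\mathcal X=\mathbb B$ and $f(x)=\Sigma\sum_ix_i$. The sum is $\Lambda$-linear for every $\Lambda$, so Theorem 3 applies to all $1/\varepsilon\le r\le n$. The case $r=n$ gives the global minimax risk. For example, if $\sigma_j=1/j$ and $d\ge3$, then

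$$
\varepsilon\,\mathcal R(x;r)\asymp\sqrt{\log d}+\log\log(r\varepsilon)\qquad\text{for }d\le r\varepsilon\le e^d .
$$

The next result determines which radii give an attainable benchmark.

**Proposition 4.1.** *Let $d/\varepsilon\le r\le n$ and $\kappa=1+\log(p_n/p_r)$. Then $\Psi_n\le2\sqrt\kappa\,\Psi_r$ for all weights $\sigma$, and*

$$
\sup_\Sigma\ \inf_{M\ \varepsilon\text{-DP}}\ \sup_x\ \frac{\mathbb E\|M(x)-f(x)\|}{\mathcal R(x;r)}\asymp\sqrt\kappa .
$$

Constant-factor instance-optimality for all $\Sigma$ is therefore possible exactly when $1+\log(r\varepsilon)$ is at least a constant multiple of $\min\{d,\log(n\varepsilon)\}$. The radius $d/\varepsilon$ suffices when $n\varepsilon$ is polynomial in $d$. When $n\varepsilon\ge e^d$, it costs a factor of order $\sqrt{\ell_d}$.

### 4.2 Linear regression and principal component analysis

We treat both problems through a curvature matrix $K_x$, an excess loss $\mathcal L_1$ and a parameter error $\mathcal L_2$. Sums are not divided by $n$.

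**Regression.** Records are pairs $(a,y)\in\mathbb R^d\times\mathbb R$ with $\|a\|\le1$ and $\|ya\|\le1$. Up to constants, this is the Lipschitz class of [2] on the unit ball. Let $K_x=H_x=\sum_ia_ia_i^T$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$, and let $\hat\theta(x)$ be the least-squares solution. The losses are

$$
\mathcal L_1(\theta;x)=\tfrac12\|H_x^{1/2}(\theta-\hat\theta(x))\|^2,\qquad \mathcal L_2(\theta;x)=\|\theta-\hat\theta(x)\|^2 .
$$

**PCA.** Records lie in the unit ball of $\mathbb R^{d+1}$. Let $H_x=\sum_ix_ix_i^T$ have top eigenvalue $\rho_x$ and top unit eigenvector $u_x$. The matrix $K_x=\rho_xI-H_x$ has eigenvalues $0,\lambda_1,\dots,\lambda_d$, where $\lambda_1\le\dots\le\lambda_d$ are the eigengaps. For a unit vector $v$, the losses are

$$
\mathcal L_1(v;x)=v^TK_xv,\qquad \mathcal L_2(v;x)=1-\langle v,u_x\rangle^2 .
$$

Fix $q\in\{1,2\}$. In both problems, $\Psi_r(x)$ denotes $\Psi_r$ with $\sigma_j=\lambda_j^{-q/2}$.

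**Proposition 4.2.** *Let $r$ be an integer with $1/\varepsilon\le r\le c\lambda_1/\sqrt{\ell_d}$. For regression, assume also that $\|\hat\theta(x)\|\le1/2$. Then*

$$
\inf_{M\ \varepsilon\text{-DP}}\ \sup_{z\in B_r(x)}\mathbb E\,\mathcal L_q(M(z);z)\asymp\Psi_r(x)^2/\varepsilon^2 .
$$

The mechanism behind this proposition knows the center $x$. We next give one that does not. For a large universal constant $C_\star$, call $x$ *regular* if

$$
\lambda_1\ge C_\star\big(d\ell_d+\log(2+n\varepsilon)\big)/\varepsilon
$$

and, for regression, $\|\hat\theta(x)\|\le1/2$. Algorithm 1 estimates only the eigenvalues of $H_x$. Its noise follows the eigenvectors without estimating them.

> **Algorithm 1: Adaptive regression and PCA**
>
> **Input:** $x\in\mathcal X^n$, $q\in\{1,2\}$
>
> 1. Add independent Laplace noise of scale $4/\varepsilon$ to the eigenvalues of $H_x$. Form the resulting estimates of $\lambda_1,\dots,\lambda_d$, round them to integers and sort them as $\mu_1\le\dots\le\mu_d$.
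> 2. Let $\mathcal G$ be the set of regular $z$ with $\mu_j/2\le\lambda_j(z)\le2\mu_j$ for all $j$. If $\mathcal G$ is empty, return a fixed unit vector.
> 3. Compute (4) with $\sigma_j=\mu_j^{-q/2}$ and $p=p_n$. With $t_0=0$ and $\gamma=\varepsilon/(2C_0)$, set
> $$S_z=\gamma^{-2}\big(I+\phi(K_z)\big),\qquad \phi(\lambda)=9\sum_{i=1}^d(t_i-t_{i-1})\Big(\frac{\lambda}{\lambda+\mu_i}\Big)^2 .$$
> 4. Sample $\theta$ from (M.1) with privacy parameter $\varepsilon/2$, using the sets $\Theta_z$ and dictionaries of Appendix C.3. For regression, take $G_z(\theta)=H_z(\theta-\hat\theta(z))$ and return $\theta$. For PCA, take $G_z(\theta)=(K_z+\gamma^{-1}I)\theta$ and return $\theta/\|\theta\|$.

**Theorem 4.** *Algorithm 1 is $\varepsilon$-DP on all datasets. For every regular $x$,*

$$
\mathbb E\,\mathcal L_q(M(x);x)\le C\,\Psi_n(x)^2/\varepsilon^2 .
$$

By Propositions 4.1 and 4.2, this is within a factor $C(1+\log(p_n/p_r))$ of the local-minimax risk at $r=\lceil d/\varepsilon\rceil$. When $n\varepsilon\le d^{O(1)}$, Algorithm 1 is thus instance-optimal within a constant at every regular instance.

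### 4.3 Comparison with mechanisms based on sufficient statistics

In regression, the gradient and Hessian mechanisms of [2] use the data only through $(H_x,\sum_iy_ia_i)$. The same is true of objective perturbation and of the exponential mechanism with the empirical loss. No such mechanism is instance-optimal within a constant.

**Proposition 4.3.** *Let $M$ be an $\varepsilon$-DP regression mechanism whose output law depends only on $(H_x,\sum_iy_ia_i)$. For every regular $x$,*

$$
\sup_{z\in B_{8d/\varepsilon}(x)}\mathbb E\,\mathcal L_q(M(z);z)\ge\frac c{\varepsilon^2}\Big(\sum_{j=1}^d\lambda_j^{-q/2}\Big)^2 .
$$

For a separation, let $d\ge2$ and $\lambda=\lceil Cd\ell_d/\varepsilon\rceil$ with $C$ large. For each $j$, take $\lambda j^2$ copies of the $j$th basis vector with zero response. Then $n\varepsilon\le d^{O(1)}$. Every dataset within distance $8d/\varepsilon$ is regular and has eigenvalues within a factor two of $\lambda j^2$. The table shows $\varepsilon^2$ times the excess loss, up to constants.

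| Bound | General form | Example |
|---|---|---|
| Gradient mechanism [2, Proposition 4.3] | $\sum_{i,j}(\lambda_i^{-1}+\lambda_j^{-1})$ | $d/\lambda$ |
| Lower bound for sufficient statistics | $\sum_{i,j}(\lambda_i\lambda_j)^{-1/2}$ | $(\log d)^2/\lambda$ |
| Algorithm 1 | $\sum_{i,j}(\lambda_i+\lambda_j)^{-1}+\sum_{i,j\le p_n}(\lambda_i\lambda_j)^{-1/2}$ | $(\log d)/\lambda$ |

The three leading sums involve the reciprocals of the harmonic, geometric and arithmetic means of pairs of eigenvalues.

Unlike the approximate mechanisms of [2], ours are information-theoretic. We do not know whether their rates can be attained in polynomial time.

## References

[1] K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Differentially private covariance estimation. *NeurIPS*, 2019.

[2] H. Asi and J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

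[3] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[4] H. Asi, J. C. Duchi, S. Haque, Z. Li, and F. Ruan. Universally instance-optimal mechanisms for private statistical estimation. *COLT*, 2024.

[5] H. Asi, J. C. Duchi, and K. Talwar. On privately estimating a single parameter. arXiv:2503.17252, 2025.

[6] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[7] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] T. d'Orsi and G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.

[10] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

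[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[13] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. C. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545, 2026.

[14] A. McMillan, A. Smith, and J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.

[15] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[16] M. Reimherr and J. Awan. KNG: The K-norm gradient mechanism. *NeurIPS*, 2019.

[17] Y.-X. Wang. Revisiting differentially private linear regression: optimal and adaptive prediction & estimation in unbounded domain. *UAI*, 2018.

# Appendix

## A Proofs of Section 2

We use two standard facts. If $h$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{a(h-\mathbb Eh)}\le e^{a^2L^2/2}$ for all real $a$ [8, Theorem 5.5]. For positive definite $A,A'$, concavity of $\log\det$ gives

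$$
\log\det A'-\log\det A\le\operatorname{tr}(A^{-1})\,\|A'-A\|. \tag{5}
$$

### A.1 Proof of Theorem 1

Throughout this proof, $k=m/\gamma$. Assumption 1 implies

$$
\operatorname{tr}S_{z,m}^{-1}\le\gamma^2\ell_d,\qquad S_{z,m}^{-1}\preceq(\gamma^2/m)I,\qquad S_{z,m}\preceq(1+m)S_z. \tag{6}
$$

**Lemma A.1.** *If $u$ is a centered Gaussian with covariance $\Gamma\preceq S_{z,m}^{-1}$, then $\mathbb E\exp(2\|u\|_{z,m})\le e^{Cm}$.*

**Proof.** By (6), $k\,\mathbb E\|u\|/\sqrt{\ell_d}\le m$. Write $u=u_1+u_2$, where $u_1$ is the projection of $u$ on the top $p$ eigenvectors of $\Gamma$. The $j$th largest eigenvalue of $\Gamma$ is at most $\gamma^2/s_j$, so $\mathbb E\|u_1\|\le\sqrt3\gamma$. Since $V_z(k)\subseteq16k\mathbb B$, the contribution of $u_1$ to the expected supremum over $V_z(k)$ is at most $Cm$.

If $p=d$, then $u_2=0$. Otherwise each $\langle u_2,e_{z,i}\rangle$ has standard deviation at most $8\gamma/\sqrt p$, and

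$$
\mathbb E\sup_{v\in V_z(k)}\langle u_2,v\rangle
\le32\gamma k+\sum_{i=1}^N\mathbb E\big(|\langle u_2,e_{z,i}\rangle|-16\gamma\big)_+
\le32m+8N\gamma e^{-2p}\le40m .
$$

Hence $\mathbb E\|u\|_{z,m}\le Cm$. Finally, $\|u\|_{z,m}\le17k\|u\|$ and $\|\Gamma^{1/2}\|\le\gamma/\sqrt m$. Thus $\|u\|_{z,m}$ is a $17\sqrt m$-Lipschitz function of a standard Gaussian, and concentration gives the claim. □

**Lemma A.2.** *For a sufficiently large universal $C_1$, we have $\int_{\mathcal T_z}\pi_z\ge1/20$.*

**Proof.** Under $\pi_z$, the vector $b=G_z(\theta)$ has density $\mathsf N(\cdot\,;S_z)$. Put $c_j=m/s_j\le m/j$. Integrating coordinatewise in an eigenbasis of $S_z$,

$$
\mathbb E\frac{\mathsf N(b;S_z)}{\mathsf N(b;S_{z,m})}
=\prod_j\frac{1+c_j}{\sqrt{1+2c_j}}
\le\prod_{j\ge1}\Big(1+\frac{m^2}{j^2}\Big)^{1/2}\le e^{\pi m/2}.
$$

The last step uses $\int_0^\infty\log(1+m^2/t^2)\,dt=\pi m$.

The vector $S_{z,m}^{-1}b$ has covariance at most $S_{z,m}^{-1}$, so Lemma A.1 applies to it. By Markov's inequality, (3) fails with probability at most

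$$
\sum_{m\ge1}\big(e^{(\pi/2-C_1)m}+e^{(C-2C_1)m}\big)\le1/20 .
$$

Assumption 2 completes the proof. □

Fix this value of $C_1$. The next lemma bounds all trimmed densities near $z$ by a single function.

**Lemma A.3.** *Let $z,z'\in\mathcal G$ satisfy $d_{\rm ham}(z,z')\le m/\gamma$, where $m\le n$. If $\theta\in\mathcal T_{z'}$ and $b=G_z(\theta)$, then*

$$
\pi_{z'}(\theta)\le U_{z,m}(\theta):=e^{Cm}\,|\det A_z|\,\mathsf N(b;S_{z,m})\exp\big(\|S_{z,m}^{-1}b\|_{z,m}\big).
$$

**Proof.** Write $S=S_{z,m}$, $S'=S_{z',m}$, $E=S'-S$, $b'=G_{z'}(\theta)$ and $u'=S'^{-1}b'$. Assumption 4 gives $b-v=b'+\eta$ for some

$$
v\in V_z(k),\qquad \eta\in V_{z'}(k)+(k/\sqrt{\ell_d})\,\mathbb B .
$$

In particular $\|\eta\|\le17k$. The second condition in (3), applied to $z'$, gives $|\langle u',\eta\rangle|\le C_1m$ and $\|u'\|\le C_1\gamma\sqrt{\ell_d}$. Assumption 3 then yields $|u'^TEu'|\le C_1^2m$ and $\|Eu'\|\le C_1k$.

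Since $b-v=Su'+(Eu'+\eta)$, expanding the square and using (6) gives

$$
\begin{aligned}
(b-v)^TS^{-1}(b-v)
&=b'^TS'^{-1}b'+u'^TEu'+2\langle u',\eta\rangle+\|S^{-1/2}(Eu'+\eta)\|^2\\
&\le b'^TS'^{-1}b'+Cm .
\end{aligned}
$$

The left side is at least $b^TS^{-1}b-2\|S^{-1}b\|_{z,m}$. Also $\log\det S-\log\det S'\le m$ by (5), (6) and assumption 3. Therefore

$$
\mathsf N(b';S')\le e^{Cm}\,\mathsf N(b;S)\exp\big(\|S^{-1}b\|_{z,m}\big).
$$

Combine this with the first condition in (3) and with $|\det A_{z'}|\le e^{4m}|\det A_z|$. □

We now finish the proof. Change variables to $b=G_z(\theta)$, and apply Cauchy–Schwarz, Lemma A.1, the Gaussian fourth moment and (6). For a universal $C_2$ and every $a\in\mathbb R^d$, this gives

$$
\int U_{z,m}\le e^{C_2m},\qquad \int\langle a,G_z(\theta)\rangle^2\,U_{z,m}(\theta)\,d\theta\le e^{C_2m}\,a^TS_za .
$$

No constant so far depends on $C_0$, and we set $C_0=2C_2+2$. Group the datasets $z'$ according to $(m-1)/\gamma\le d_{\rm ham}(z,z')\le m/\gamma$. For $z\in\mathcal G$, Lemma A.3 gives

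$$
Q_z\le\sum_{m=1}^n e^{-(C_2+1)(m-1)}\,U_{z,m}.
$$

Hence $\int Q_z\le C$ and $\int\langle a,G_z\rangle^2Q_z\le C\,a^TS_za$. Lemma A.2 gives $\int Q_z\ge1/20$, and the moment bound follows.

Each $\mathcal T_z$ is open, so every $Q_x$ is lower semicontinuous and hence measurable. For neighbors $x,x'$, the triangle inequality gives $Q_x\le e^{\varepsilon/2}Q_{x'}$. The normalizers are therefore finite and positive on all of $\mathcal X^n$, and neighboring normalized densities have ratio at most $e^\varepsilon$. □

### A.2 Proof of Theorem 2

Rotations preserve Definition 1.1 and the error, so we may assume $\Sigma=\operatorname{diag}(\sigma)$. Let $P$ be the projection on the first $d_r$ coordinates. Apply Theorem 1 in dimension $d_r$ with $p=p_r\le d_r$ and

$$
\mathcal G=B_r(x),\qquad G_z(\theta)=\theta-PF(z),\qquad S_z=\gamma^{-2}\operatorname{diag}(t_1,\dots,t_{d_r}),\qquad\Theta_z=\mathbb R^{d_r}.
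$$

The dictionary of $z$ consists of the vectors $P(\psi(z_i)-\psi(x_i))$ with $z_i\ne x_i$, padded with zeros to length $N=r$. Either $p=d_r$ or $N\gamma\le r\varepsilon\le e^p$.

Assumptions 1–3 are immediate. Assumption 4 follows from (2), since $r/\Lambda\le1/\sqrt{\ell_d}$ and

$$
\psi(z_i)-\psi(z_i')=\big(\psi(z_i)-\psi(x_i)\big)-\big(\psi(z_i')-\psi(x_i)\big).
$$

Use the output to estimate $PF(z)$. The resulting mean squared error in the first $d_r$ coordinates of $f$ is at most

$$
\frac C{\varepsilon^2}\sum_{j\le d_r}\sigma_j^2t_j\le\frac C{\varepsilon^2}\Big(2\sum_{j\le d_r}j\sigma_j^2+T^2\Big),
$$

where we used $\tau_j\le T/\sigma_j$ for $j\le p$ and $\tau_j\le j$ for $j>p$.

If $d_r<d$, estimate the remaining coordinates by those of $F(x)$. Here $r\le2d_r/\varepsilon$ and $\|F(z)-F(x)\|\le9r$. The additional error is at most $9r\sigma_{d_r}\le C\Psi_r/\varepsilon$. □

## B Proofs of Section 3 (lower bounds)

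### B.1 Proof of Lemma 3.1

Let $g_b=dP_b/dP_0$, and define

$$
\tilde g_b(t)=\sup_{b'\in\mathbb Q^p}e^{-\beta\|b-b'\|}g_{b'}(t).
$$

For any $b,b'$ we have $g_{b'}\le e^{\beta\lceil\|b-b'\|\rceil}g_b$ almost surely. Hence, for each $b$, $e^{-\beta}g_b\le\tilde g_b\le e^\beta g_b$ almost surely. For $P_0$-almost every $t$, the map $b\mapsto\log\tilde g_b(t)$ is finite and $\beta$-Lipschitz.

Fix such a $t$, and let $h(b)$ be $\tilde g_b(t)$ times the density of $b$. Then $h$ decays exponentially and $\|\nabla h\|\le3\beta h$ almost everywhere. Integration by parts gives

$$
\operatorname{tr}\Sigma\int h\,db=\int\langle\Sigma(t-b),\nabla h\rangle\,db\le3\beta\int\|\Sigma(t-b)\|\,h\,db .
$$

Integrating over $t\sim P_0$ yields $e^{-\beta}\operatorname{tr}\Sigma\le3\beta e^\beta\,\mathbb E\chi(b)$. □

### B.2 Proof of Theorem 3

Assume $\Sigma=\operatorname{diag}(\sigma)$, and let $M$ be $\varepsilon$-DP with expected error at most $\mathsf R$ on $B_r(x)$. Put $\hat F_j=M_j/\sigma_j$, or $\hat F_j=0$ if $\sigma_j=0$. Then $\mathbb E\|\Sigma(\hat F(z)-F(z))\|\le\mathsf R$ on the ball. For each $v\in\mathbb B$, choose a record $\zeta(v)$ with $\psi(\zeta(v))=v$.

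**The first term.** Consider the coordinate blocks $I_0=\{1\}$ and $I_l=\{2^{l-1}+1,\dots,2^l\}$ for $2\le2^l\le d_r$, with projections $\Pi_l$. Reserve $k_l=\lfloor|I_l|/\varepsilon\rfloor\ge2^l/(4\varepsilon)$ positions of the dataset for block $l$. This uses at most $d_r/\varepsilon\le r$ positions.

By a volume bound, the unit ball of $\mathbb R^{I_l}$ contains a $1/6$-separated set of size at least $6^{|I_l|}$. Draw $v_l$ uniformly from this set, independently over $l$. Form $z$ from $x$ by filling the positions of block $l$ with $\zeta(v_l)$.

Condition on all vectors other than $v_l$. The possible datasets are within distance $k_l$ of one another. By (2), their values $\Pi_lF(z)$ are separated by at least $k_l/6-k_l/48\ge k_l/8$, so the open balls of radius $k_l/16$ around these values are disjoint. Comparing each dataset with a fixed one by group privacy gives

$$
\mathbb P\big(\|\Pi_l(\hat F-F)\|<k_l/16\big)\le e^{\varepsilon k_l}\,6^{-|I_l|}\le e/6<1/2 .
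$$

Thus $\mathbb E\|\Pi_l\Sigma(\hat F-F)\|\ge\sigma_{2^l}k_l/32$. Jensen's inequality, applied to the vector of block norms, gives

$$
\mathsf R^2\ge\frac c{\varepsilon^2}\sum_l4^l\sigma_{2^l}^2\ge\frac c{2\varepsilon^2}\sum_{j\le d_r}j\sigma_j^2 .
$$

**The second term.** If $p_r$ is bounded by a constant, the bound $\mathsf R\ge c\sigma_1/\varepsilon$ already suffices. We may therefore assume that $p=\lfloor p_r/10\rfloor$ exceeds a large universal constant. Put $T=\sum_{j\le p}\sigma_j\ge\frac1{20}\sum_{j\le p_r}\sigma_j$, and restrict $F$, $\hat F$ and $\Sigma$ to the first $p$ coordinates.

Let $[b]$ be a nearest point to $b$ in the lattice $(2\sqrt p)^{-1}\mathbb Z^p$. Then

$$
\|[b]-b\|\le1/4,\qquad\|\Sigma([b]-b)\|\le T/(4\sqrt p).
$$

Let $\mathcal U$ be the set of lattice points in $\mathbb B$. Comparing volumes gives $|\mathcal U|\le(\tfrac52\sqrt{2\pi e})^p\le11^p$. Reserve $L=\lceil4p/\varepsilon\rceil$ positions for each $v\in\mathcal U$. The total number of positions is $s\le5p\,11^p/\varepsilon$, which is at most $r$ because $r\varepsilon\ge e^{10p-1}$.

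For $h\in\mathbb Z^{\mathcal U}$, form $z(h)$ from $x$ as follows. The first $\min\{|h_v|,L\}$ positions reserved for $v$ contain $\zeta(\operatorname{sign}(h_v)v)$, and its other positions contain $\zeta(0)$. Draw the $h_v$ independently with probabilities proportional to $e^{-\varepsilon|h_v|}$, and set

$$
W=\hat F(z(h))-F(z(0))-\sum_{v\in\mathcal U}h_vv .
$$

Changing $h_v$ by one changes at most one record, and changes the probability of $h$ by a factor of at most $e^\varepsilon$. Hence the laws of $W+v$ and $W$ are within a factor $e^{2\varepsilon}$ of each other for every $v\in\mathcal U$. By (2) and $\Lambda\ge r$,

$$
\mathbb E\|\Sigma W\|
\le\mathsf R+\sigma_1\Big(\frac{s^2}{r}+\sum_v\mathbb E(|h_v|-L)_+\Big)
\le\mathsf R+\frac{\delta_pT}\varepsilon,
$$

where $\delta_p=25e\,p^2(121e^{-10})^p+2(11e^{-4})^p$ tends to zero as $p$ grows.

Let $P_b$ be the law of $[b]+W$. If $\|b-b'\|\le1/2$, then $[b]-[b']\in\mathcal U$. So Lemma 3.1 applies with $\beta=4\varepsilon$ and a constant function $\chi$, giving

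$$
\mathsf R+\frac{\delta_pT}\varepsilon+\frac T{4\sqrt p}\ge\frac{e^{-8}\,T}{12\,\varepsilon}.
$$

For large $p$, this implies $\mathsf R\ge cT/\varepsilon$. The remaining assertions follow from Theorem 2 and Jensen's inequality. □

## C Proofs of Section 4 (applications)

In both regression and PCA, $\|H_z-H_{z'}\|\le d_{\rm ham}(z,z')$. Consequently $\|K_z-K_{z'}\|\le2d_{\rm ham}(z,z')$.

### C.1 Proof of Proposition 4.1

Since $d_r=d_n=d$, Cauchy–Schwarz gives

$$
\Psi_n-\Psi_r=\sum_{p_r<j\le p_n}\sigma_j\le\sqrt{\log(p_n/p_r)}\ \Psi_r .
$$

By Theorem 3, $\mathcal R(x;r)\asymp\Psi_r/\varepsilon$ for every $x$, and the global minimax risk is of order $\Psi_n/\varepsilon$. For fixed $\Sigma$, the optimal ratio is therefore of order $\Psi_n/\Psi_r\le2\sqrt\kappa$.

For the converse, take $\sigma_j=1/\max\{j,p_r\}$ for $j\le p_n$ and $\sigma_j=0$ otherwise. Then $\Psi_r\le1+\sqrt\kappa$ and $\Psi_n\ge c\kappa$. □

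### C.2 Proof of Proposition 4.2

In each problem we verify Definition 1.1 with $\Lambda\asymp\lambda_1$ and compare the loss with a fixed quadratic form. Theorems 2 and 3 then give the result.

**Regression.** For $\theta\in\mathbb B$, the gradient $g(\theta;(a,y))=(\langle a,\theta\rangle-y)a$ has norm at most 2 and is 1-Lipschitz in $\theta$. Set

$$
F(z)=2H_x\hat\theta(z),\qquad\psi=-2g(\hat\theta(x);\cdot).
$$

For $v\in\mathbb B$, the record $(v,\frac12+\langle v,\hat\theta(x)\rangle)$ has $\psi=v$.

Let $s\le\lambda_1/30$. For $z\in B_s(x)$ we have $\|\hat\theta(z)-\hat\theta(x)\|\le4s/(\lambda_1-s)\le5s/\lambda_1$, so $\hat\theta(z)\in\mathbb B$. If $z,z'\in B_s(x)$ differ only in record $i$, then

$$
H_z\big(\hat\theta(z)-\hat\theta(z')\big)=g(\hat\theta(z');z_i')-g(\hat\theta(z');z_i).
$$

In particular $\|\hat\theta(z)-\hat\theta(z')\|\le5/\lambda_1$. Replacing $H_z$ by $H_x$ on the left costs at most $5s/\lambda_1$. Replacing $\hat\theta(z')$ by $\hat\theta(x)$ on the right costs at most $10s/\lambda_1$. So $F$ is $(\lambda_1/30)$-linear.

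Since $H_x/2\preceq H_z\preceq2H_x$, we also have $\mathcal L_q(\theta;z)\asymp\|H_x^{-q/2}(2H_x\theta-F(z))\|^2$.

**PCA.** Write $u=u_x$. Let $P$ be the projection on $u^\perp$, and let $K$ be the restriction of $K_x$ to $u^\perp$. Let $s\le\lambda_1/16$ and $z\in B_s(x)$.

On unit vectors of $u^\perp$, the quadratic form of $H_z$ is at most $\rho_x-\lambda_1+s<\rho_z$. Hence the top eigenspace of $H_z$ is spanned by one vector $u+w$ with $w=w(z)\perp u$. With $E=H_z-H_x$ and $\delta=\rho_z-\rho_x$, the eigenvalue equation gives

$$
Kw=PEu+(PE-\delta I)w .
$$

Thus $\|w\|\le2s/\lambda_1$ and $\|Kw\|\le2s$. For a neighbor $z'\in B_s(x)$, subtracting the two equations gives

$$
K(w-w')=P(E-E')u+\big(P(E-E')-(\delta-\delta')I\big)w'+(PE-\delta I)(w-w').
$$

The three terms on the right have norms at most $1$, $4s/\lambda_1$ and $2s\|w-w'\|$. Hence $\|w-w'\|\le2/\lambda_1$, and the last two terms total at most $8s/\lambda_1$. It follows that $F(z)=2Kw(z)$ is $(\lambda_1/16)$-linear with $\psi(a)=2\langle a,u\rangle Pa$. Here $\psi((u+v)/\sqrt2)=v$ for every $v$ in the unit ball of $u^\perp$.

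The loss $\mathcal L_q(\cdot\,;z)$ is given by a positive semidefinite quadratic form whose kernel contains $u+w$. On $u^\perp$ this form is within a factor two of the form of $K^{2-q}$. For a unit vector $v=\alpha(u+t)$ with $t\perp u$, it follows that

$$
\mathcal L_q(v;z)\asymp\alpha^2\,\|K^{-q/2}(2Kt-F(z))\|^2 .
$$

Since $\alpha^2\le1$, this transfers the upper bound.

For the lower bound, replace any output $v$ with $\langle v,u\rangle^2<1/2$ by $u$. Such a $v$ has $\|Pv-\langle v,u\rangle w\|\ge1/2$, so its loss is at least $c\lambda_1^{2-q}$. The loss of $u$ is at most $C\lambda_1^{-q}\|Kw\|^2\le C\lambda_1^{2-q}$. This post-processing therefore increases the loss by at most a constant factor, and it ensures $\alpha^2\ge1/2$. □

### C.3 Proof of Theorem 4

Removing a record weakly decreases every eigenvalue of $H_x$ and decreases their sum by at most one. The vector of eigenvalues therefore has $\ell_1$-sensitivity at most 2, as in [1], and step 1 is $(\varepsilon/2)$-DP.

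We verify the assumptions of Theorem 1 for every $\mu$ with $\mathcal G\ne\emptyset$. Privacy then follows by composition. For PCA we apply the theorem in dimension $d+1$, with $p+1$ in place of $p$. Our dictionaries have $N\le2n$, so either $p=d$ or $N\gamma\le n\varepsilon\le e^p$.

**Assumption 1.** For $z\in\mathcal G$ and $i\le j$ we have $\lambda_j/(\lambda_j+\mu_i)\ge1/3$, so $\phi(\lambda_j)\ge t_j$. The eigenvalues of $\gamma^2S_z$ are the numbers $1+\phi(\lambda_j)$, together with an extra eigenvalue 1 for PCA. The properties of (4) give the assumption.

**Assumption 3.** For $K\succeq0$, the matrix $K(K+\mu_iI)^{-1}$ has norm at most one. By the resolvent identity it is $(1/\mu_i)$-Lipschitz in $K$. Hence

$$
\|S_z-S_{z'}\|\le\frac{72\,dk}{\gamma^2\mu_1}\le\frac k{\gamma\ell_{d+1}}
$$

when $C_\star$ is large. Also $\operatorname{tr}A_z^{-1}\le\gamma+d/\lambda_1\le2\gamma$, so (5) gives the determinant bound.

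**Assumptions 2 and 4.** Draw $\theta\sim\pi_z$. For regression let $w=\theta-\hat\theta(z)$, and for PCA let $w$ be the projection of $\theta$ on $u_z^\perp$. Since $1+\phi\le19d$,

$$
\mathbb E\|w\|^2\le\frac{19d^2}{\gamma^2\lambda_1^2}\le\frac1{1000\,\ell_d}.
$$

Thus $\|w\|<1/(10\sqrt{\ell_d})$ with probability at least $9/10$.

For regression, let $\Theta_z$ be the open unit ball, which gives assumption 2. Let $e_{z,i}=2a_i/\|a_i\|$, or zero if $a_i=0$. For $\theta\in\mathbb B$, each $g(\theta;z_i)$ is a multiple of $e_{z,i}$ with coefficient in $[-1,1]$. Since $G_z(\theta)=\sum_ig(\theta;z_i)$, assumption 4 holds.

For PCA, let

$$
\Theta_z=\Big\{\alpha u_z+w:\ \tfrac14<|\alpha|<\tfrac34,\ \ w\perp u_z,\ \ \|w\|<\tfrac1{10\sqrt{\ell_d}}\Big\}\subseteq\mathbb B .
$$

Under $\pi_z$, the coefficient $\alpha$ is standard normal and independent of $w$, which gives assumption 2. The dictionary of $z$ consists of its records and $n$ copies of $u_z$. For $\theta=\alpha u_{z'}+w\in\Theta_{z'}$,

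$$
G_z(\theta)-G_{z'}(\theta)=(\rho_z-\rho_{z'})(\alpha u_{z'}+w)+\sum_{i:\,z_i\ne z_i'}\big(\langle z_i',\theta\rangle z_i'-\langle z_i,\theta\rangle z_i\big).
$$

Since $|\rho_z-\rho_{z'}|\le k$, the multiple of $u_{z'}$ uses at most $k$ dictionary entries, and the multiple of $w$ has norm at most $k/\sqrt{\ell_{d+1}}$. This is assumption 4.

**Utility.** Suppose first that $x\in\mathcal G$. Let $b_j$ be the coordinate of $G_x(\theta)$ along the eigenvector of $K_x$ for $\lambda_j$. In both problems the loss is at most $16\sum_j\lambda_j^{-q}b_j^2$, where for PCA we use $\|\theta\|\ge1/4$. With $\sigma_j=\mu_j^{-q/2}$, Theorem 1 bounds the expected loss by

$$
\frac C{\varepsilon^2}\sum_j\frac{1+\phi(\lambda_j)}{\lambda_j^q}\le\frac C{\varepsilon^2}\sum_{i,j}(t_i-t_{i-1})\min\{\sigma_i,\sigma_j\}^2 .
$$

Write $t_i-t_{i-1}=1+(\tau_i-\tau_{i-1})$ with $\tau_0=0$. The first part contributes at most $2\sum_jj\sigma_j^2$ to the double sum. For the second part, $\sigma_i\le T/\tau_i$ gives, for each $j$,

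$$
\sum_i(\tau_i-\tau_{i-1})\min\{\sigma_i,\sigma_j\}^2\le\int_0^p\min\{\sigma_j,T/\tau\}^2\,d\tau\le\min\{2T\sigma_j,\ p\sigma_j^2\}.
$$

Use the first bound for $j\le p$ and the second for $j>p$. Since $\mu_j\asymp\lambda_j$ and $d_n=d$, the expected loss is at most $C\Psi_n(x)^2/\varepsilon^2$.

Finally, a regular $x$ lies in $\mathcal G$ whenever all the Laplace variables are at most $\lambda_1/8$ in absolute value. This fails with probability at most $(d+1)e^{-\varepsilon\lambda_1/32}\le(n\varepsilon)^{-2}$. The loss never exceeds $4n^{2-q}$, and $\lambda_1\le n$. The failure event therefore contributes at most $4\lambda_1^{-q}/\varepsilon^2\le4\Psi_n(x)^2/\varepsilon^2$. □

### C.4 Proof of Proposition 4.3

Let $R=\lceil5d/\varepsilon\rceil$ and $\delta=(R+1)^{-1/2}$. Remove $R+d+1\le8d/\varepsilon$ records from $x$, and let $(H_0,c_0)$ be the statistics of the remaining records. Put $\bar H=H_0+I$. For $\|b\|\le R$ and $v\in\mathbb B$, fill the free positions with

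- $R$ copies of $(\delta b/R,\,1/\delta)$;
- one record $(\delta v,0)$;
- $d$ records with zero response, chosen so that the new covariates have Gram matrix $I$.

The last choice is possible because the first $R+1$ covariates have Gram matrix at most $I$. The resulting dataset has statistics $(\bar H,c_0+b)$. Changing the response of $(\delta v,0)$ to $1/\delta$ gives a neighbor with statistics $(\bar H,c_0+b+v)$.

Let $P_b$ be the law of $t=\bar HM-c_0$ under the statistics $(\bar H,c_0+b)$. Extend this family to all $b\in\mathbb R^d$ by projecting $b$ onto $R\mathbb B$. It then satisfies the hypothesis of Lemma 3.1 with $\beta=\varepsilon$.

Let $\Sigma=\bar H^{-q/2}$, and let $\mathsf R$ be the supremum in the proposition. For $\|b\|\le R$, the loss is at least $\frac12\|\Sigma(t-b)\|^2$. We may therefore take

$$
\chi(b)=\sqrt{2\mathsf R}+\|\Sigma\|\,(\|b\|-R)_+ .
$$

Under the prior of the lemma, $\mathbb Ee^{\varepsilon\|b\|}=2^d$, so $\mathbb E(\|b\|-R)_+\le2^de^{-\varepsilon R}/\varepsilon\le2e^{-5}/\varepsilon$. Hence

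$$
\sqrt{2\mathsf R}\ge\Big(\frac{e^{-2}}3-2e^{-5}\Big)\frac{\operatorname{tr}\Sigma}\varepsilon\ge\frac{\operatorname{tr}\Sigma}{40\,\varepsilon}.
$$

The $j$th smallest eigenvalue of $\bar H$ is at most $\lambda_j+1\le2\lambda_j$, which completes the proof. □
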